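# Minimizing the Extended GCV Criterion in a Generalized Ridge Regression: A Sharp Bound on the Number of Candidates and an Algorithm without Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the choice of ridge parameters in a generalized ridge regression by the extended GCV (EGCV) criterion with exponent $\alpha>2$. Let $n$ be the sample size and $m$ the rank of the design matrix. Ohishi, Yanagihara and Fujikoshi reduced this nonconvex problem to a comparison of at most $m+1$ candidates, obtained by sorting the squared principal component coordinates of the response. We take these coordinates, assumed nonzero, and the residual sum of squares as given. First, we show that the largest possible number $L$ of candidates is exactly $1+\max\{0,m-\lfloor (n-1)/(\alpha-1)\rfloor\}$ when $m<n-1$, and one less when $m=n-1$. Next, we give a deterministic algorithm that finds the global minimizers in $O(m)$ operations, uniformly in $n$, $\alpha$ and the data. It uses exact real arithmetic with $\exp$, $\log$ and rounding of numbers not exceeding $6m$. Both results have counterparts for the generalized information criterion. Finally, for fixed rational $\alpha>2$, we prove that minimizing the EGCV has complexity $\Theta(m+L\log L)$ in algebraic computation trees, where rounding is unavailable.

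**Key words:** Computational complexity, Extended GCV criterion, Generalized information criterion, Generalized ridge regression, Local minimizers, Optimization of ridge parameters.

## 1. Introduction

Consider the linear regression model

$$\boldsymbol y=\mu\mathbf 1_n+\boldsymbol X\boldsymbol\beta+\boldsymbol\varepsilon,$$

where $\boldsymbol X$ is a nonstochastic $n\times k$ matrix with centered columns and rank $m\ge1$, and the errors are independent with mean $0$ and variance $\sigma^2$. The generalized ridge regression (GRR) of Hoerl and Kennard (1970) shrinks each principal component by its own ridge parameter. Thus $m$ parameters must be chosen, usually by minimizing a model selection criterion.

For the generalized $C_p$ criterion and the GCV criterion of Craven and Wahba (1979), the minimizers have closed forms (Nagai *et al.*, 2012; Yanagihara, 2018). When $m=n-1$, however, the former is undefined and the latter shrinks very little. Ohishi *et al.* (2017) therefore introduced the extended GCV (EGCV), in which the exponent $2$ of the GCV becomes $\alpha>2$. Their Theorem 3 places the minimizer of the EGCV in an explicit finite set, and their Theorem 2 does the same for the generalized information criterion (GIC; Nishii, 1984). A journal version is Ohishi *et al.* (2020), and Ohishi (2021) treats multivariate responses. To our knowledge, this is the best exact method available. It has the following features:

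- Advantages of the existing method.
  - (1) There are at most $m+1$ candidates, each in closed form.
  - (2) The EGCV has a single candidate when $\alpha\le(n+m-1)/m$.
- Disadvantages of the existing method.
  - (1) The bound $m+1$ ignores $n$ and $\alpha$, and no $\alpha>2$ meets the condition for a single candidate when $m=n-1$.
  - (2) It needs all the order statistics of $m$ numbers, which takes order $m\log m$ comparisons.

This paper removes both disadvantages. For all $n$, $m$ and $\alpha$, we determine the exact maximum $L$ of the number of candidates (Theorem 1). Although $L$ can be of order $m$, we find the global minimizers in $O(m)$ real operations, including $\exp$, $\log$ and bounded rounding (Theorem 2). For the EGCV with fixed rational $\alpha$, we show that the optimal cost with algebraic operations alone is $\Theta(m+L\log L)$ (Theorem 3).

These costs exclude the transformation of $\boldsymbol y$ to principal component coordinates. That step dominates for a general dense design. For designs such as Haar wavelets it takes linear time, and sorting was then the dominant step.

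We borrow several tools. The search by medians is that of Brucker (1984) for convex quadratic knapsack problems. It needs a monotone test, which our nonconvex criteria do not directly supply. The use of buckets in place of sorting goes back to the maximum gap algorithm of Gonzalez (1975), and Lee and Wu (1986) proved that the maximum gap problem is harder without rounding. Our lower bound rests on a theorem of Ben-Or (1983).

Section 2 sets up the problem and recalls the known reduction. Section 3 counts the candidates, and Section 4 presents the algorithm and the lower bound. Section 5 gives numerical values of $L$. All proofs are in the Appendix.

## 2. Preliminaries

Write $\boldsymbol X'\boldsymbol X=\boldsymbol Q_1\boldsymbol D\boldsymbol Q_1'$, where $\boldsymbol Q_1'\boldsymbol Q_1=\boldsymbol I_m$ and $\boldsymbol D=\mathrm{diag}(d_1,\dots,d_m)$ is positive definite. For $\boldsymbol\theta\in[0,\infty]^m$, the GRR estimator of $\boldsymbol\beta$ is $\boldsymbol Q_1\{\boldsymbol D+\mathrm{diag}(\boldsymbol\theta)\}^{-1}\boldsymbol Q_1'\boldsymbol X'\boldsymbol y$. Let $\rho$ be the residual sum of squares of the least squares fit, and put

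$$\boldsymbol z=\boldsymbol D^{-1/2}\boldsymbol Q_1'\boldsymbol X'\boldsymbol y,\qquad \delta_j=\frac{\theta_j}{d_j+\theta_j}\in[0,1],\qquad \nu=n-m-1.$$

As in Ohishi *et al.* (2017), we assume that no $z_j$ is zero. The residual variance and the degrees of freedom of the GRR are

$$\hat\sigma^2=\frac1n\Big(\rho+\sum_j\delta_j^2z_j^2\Big),\qquad \mathrm{df}=1+m-\sum_j\delta_j,$$

and the two criteria are

$$\mathrm{EGCV}=\frac{\hat\sigma^2}{(1-\mathrm{df}/n)^\alpha}\quad(\alpha>2),\qquad \mathrm{GIC}=\hat\sigma^2e^{\alpha\,\mathrm{df}/n}\quad(\alpha>0).$$

Each is a positive constant multiple of

$$F(\boldsymbol\delta)=\frac{\rho+\sum_j\delta_j^2z_j^2}{G(\sum_j\delta_j)},\qquad G(s)=\begin{cases}(\nu+s)^\alpha&(\text{EGCV})\\ e^{\alpha s/n}&(\text{GIC}).\end{cases}\tag{2.1}$$

A dot denotes a derivative. In both cases $\dot G$ is strictly increasing and convex on $[0,\infty)$, and

$$\lambda(s)=\frac{G(s)}{\dot G(s)}=\lambda_0+\kappa s,\qquad(\lambda_0,\kappa)=\begin{cases}(\nu/\alpha,\,1/\alpha)&(\text{EGCV})\\(n/\alpha,\,0)&(\text{GIC}).\end{cases}\tag{2.2}$$

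Put $\gamma=1-2\kappa>0$. If $\rho=0<G(0)$, then $\boldsymbol\delta=\mathbf 0_m$ is the unique minimizer. We exclude this trivial case throughout, which leaves the following two:

(C1) $m<n-1$ and $\rho>0$, for either criterion.

(C2) $m=n-1$, and hence $\rho=0$, for the EGCV. Here we set $F(\mathbf 0_m)=\infty$.

For $h>0$, define

$$\delta_j(h)=\min\{1,h/z_j^2\},\qquad S(h)=\sum_j\delta_j(h),\qquad R(h)=\rho+\sum_j\delta_j(h)^2z_j^2,$$

$$\phi(h)=F(\boldsymbol\delta(h)),\qquad\psi(h)=2h\lambda(S(h))-R(h).$$

These functions are continuous. The corresponding ridge parameter $\theta_j$ is $d_jh/(z_j^2-h)$ if $h<z_j^2$, and $\infty$ otherwise.

Let $t_1\le\dots\le t_m$ be the ordered values of the $z_j^2$, with $t_0=0$ and $t_{m+1}=\infty$. Put

$$a(h)=\#\{j:z_j^2<h\},\qquad r_a=\rho+\sum_{j=1}^at_j,\qquad c_a=\sum_{j=a+1}^m\frac1{t_j}.\tag{2.3}$$

On $(t_a,t_{a+1}]$ we have $a(h)=a$, $S(h)=a+c_ah$ and $R(h)=r_a+c_ah^2$. There $\phi$ and $\psi$ coincide with

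$$\phi_a(h)=\frac{r_a+c_ah^2}{G(a+c_ah)},\qquad\psi_a(h)=-\gamma c_ah^2+2\lambda(a)h-r_a,\tag{2.4}$$

which satisfy

$$\dot\phi_a(h)=\frac{c_a\psi_a(h)}{\lambda(a+c_ah)\,G(a+c_ah)}.\tag{2.5}$$

We call $h>0$ a *candidate* if $\psi(h)=0$ and $\psi$ is negative immediately to the left of $h$. Every candidate satisfies

$$2h=\frac{R(h)}{\lambda(S(h))}=\phi(h)\,\dot G(S(h)).\tag{2.6}$$

A candidate is *optimal* if $\boldsymbol\delta(h)$ minimizes $F$ on $[0,1]^m$. The next lemma is essentially Theorems 2 and 3 of Ohishi *et al.* (2017), in the form that we need (see Appendix A.1 for a proof):

**Lemma 1.** *The function $F$ attains its minimum, and each local minimizer equals $\boldsymbol\delta(h)$ for exactly one candidate $h$. The candidates are those of the numbers*

$$\xi_a=\frac{r_a}{\lambda(a)+\sqrt{\lambda(a)^2-\gamma c_ar_a}}\qquad(a=0,\dots,m)$$

*that are defined, real and contained in $(t_a,t_{a+1}]$.*

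Our candidates are the elements of their sets $\mathcal S_{\rm EGCV}$ and $\mathcal S_{\rm GIC}$, except that they record a candidate $\xi_m>t_m$ as $t_m$, which gives the same estimator.

## 3. Number of Candidate Minimizers of the EGCV and GIC

Define

$$q=\Big\lfloor\frac{\lambda(m)}{1-\kappa}\Big\rfloor=\begin{cases}\lfloor(n-1)/(\alpha-1)\rfloor&(\text{EGCV})\\ \lfloor n/\alpha\rfloor&(\text{GIC}),\end{cases}$$

$$K=\max\{m-q,0\},\qquad L=\begin{cases}K+1&\text{under (C1)}\\K&\text{under (C2)}.\end{cases}\tag{3.1}$$

Our starting point is that, on $(t_a,t_{a+1}]$,

$$\dot\psi_a(h)=2\gamma\{u_a-S(h)\},\qquad u_a=\frac{\lambda_0+(1-\kappa)a}{\gamma}.\tag{3.2}$$

The numbers $u_0,u_1,\dots$ do not depend on $\boldsymbol y$, and $u_{a+1}-u_a=(1-\kappa)/\gamma\ge1$. Define the *label* of $h$ by

$$b(h)=\min\{b\in\{0,1,\dots\}:S(h)\le u_b\}=\Big\lceil\max\Big\{0,\frac{\gamma S(h)-\lambda_0}{1-\kappa}\Big\}\Big\rceil.$$

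Once the label of a candidate is known, a monotone test locates that candidate (see Appendix A.2 for the proof):

**Lemma 2.** *The labels have the following properties.*

(P1) *The function $b(h)$ is nondecreasing and takes values in $\{0,\dots,K\}$. Under* (C2) *it is never $0$.*

(P2) *If $h$ is a candidate with label $b$, then a number $x>0$ satisfies $x\ge h$ if and only if*

$$b(x)>b\quad\text{or}\quad\{\,b(x)=b,\ a(x)\ge b\ \text{and}\ \psi(x)\ge0\,\}.\tag{3.3}$$

This leads to the exact replacement for the bound $m+1$ (see Appendix A.3 for the proof):

**Theorem 1.** *Under* (C1) *or* (C2)*, there are at most $L$ candidates, and hence at most $L$ local minimizers of $F$. Conversely, in each case, for every $\boldsymbol X$ and every admissible $\alpha$ there is a $\boldsymbol y$ for which $F$ has $L$ distinct global minimizers.*

Solving $L=1$ for $\alpha$ gives the following corollary.

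**Corollary 1.** *The minimizer is unique for every $\boldsymbol y$ satisfying our assumptions if and only if*

$$\begin{cases}\alpha\le n/m&(\text{GIC},\ m<n-1)\\ \alpha\le(n+m-1)/m&(\text{EGCV},\ m<n-1)\\(\alpha-2)(m-1)\le1&(\text{EGCV},\ m=n-1).\end{cases}$$

Sufficiency in the first two lines is Corollaries 1 and 2 of Ohishi *et al.* (2017). Corollary 1 adds necessity and the third line.

One might try to keep $L$ small by taking $\alpha$ close to $2$. When $m=n-1$, this defeats the purpose of the EGCV (see Appendix A.4 for the proof):

**Proposition 1.** *Suppose that $m=n-1$, the errors are normal, and $\|\boldsymbol X\boldsymbol\beta\|^2\le Bn\sigma^2$. Fix $B$ and $\alpha$, and let $n\to\infty$. At a minimizer of the EGCV, $n-\mathrm{df}=O_p(1)$ if $2<\alpha<3$, whereas $n/(n-\mathrm{df})=O_p(1)$ if $\alpha>3$.*

In this setting, removing a positive fraction of the degrees of freedom requires $\alpha\ge3$, and then $L\ge m/2$.

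## 4. Algorithm to Minimize the EGCV and GIC without Sorting

The input is $n$, $\alpha$, $\rho$ and the unsorted values $z_1^2,\dots,z_m^2$. We charge one operation for each real arithmetic operation, comparison, square root, $\exp$, $\log$, array access, and ceiling of a number in $[0,6m]$.

A *window* is an interval $(v,w]$ together with a division of the $m$ values into three parts:

- a lower part, with all values at most $v$, of which only the count and the sum are stored;
- an unsorted list, with all values in $(v,w]$;
- an upper part, with all values at least $w$, of which only the sum of reciprocals is stored.

For finite $x\in(v,w]$, one pass through the list gives $a(x)$, $r_{a(x)}$ and $c_{a(x)}$, and hence $S(x)$, $R(x)$, $\psi(x)$ and $b(x)$.

Given a test computable from these quantities in $O(1)$ operations, a *median search* repeats the following step until the list is empty. Take a median entry $x$ of the list. If $x$ passes the test, set $w=x$ and move the entries $\ge x$ to the upper part. Otherwise set $v=x$ and move the entries $\le x$ to the lower part. This standard procedure has the following properties (see Appendix A.5 for the proof):

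**Lemma 3.** *A median search on a list of length $N$ takes $O(N+1)$ operations. It yields $a$, $r_a$ and $c_a$ for an index $a$ such that the final interval lies in $(t_a,t_{a+1}]$. If the test is equivalent to $x\ge h$ for some $h$ in the initial interval, then the final interval contains $h$.*

To *probe* a window with label $b$, we run a median search on a copy of it with the test (3.3). If $\xi_a$ is real and lies in the final interval, we record $\xi_a$ and $\phi_a(\xi_a)$. By Lemmas 1–3, a probe records only candidates, and it finds the candidate with label $b$ whenever the window contains one.

Probing the whole half-line with every label would cost $O(mL)$ operations. Global optimality lets us use short windows, with only two labels for each (see Appendix A.6 for the proof):

**Lemma 4.** *Let $1/2\le s<m$, let $h^\circ$ solve $S(h^\circ)=s$, and put $g_0=R(h^\circ)/\{2\lambda(2s)\}$. Every optimal candidate $\hat h$ with $s<S(\hat h)\le2s$ has the following properties.*

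(P1) $g_0<\hat h\le g_0\exp\{s/\lambda(s)\}$.

(P2) *If $\hat h\le w\le\hat h\exp[1/\{12\lambda(s)\}]$, then $b(\hat h)\in\{b(w)-1,\,b(w)\}$.*

Put $J=\lceil\log_2m\rceil$, $s_l=m/2^l$ and $h_0=\infty$.

**A Linear-Time Algorithm to Find the Optimal Candidates**

(1) For $l=1,\dots,J$, run a median search with the test $S(x)\ge s_l$ on a copy of the window $(0,h_{l-1}]$. Put $h_l=(s_l-a)/c_a$, and split the window into $(0,h_l]$ and $(h_l,h_{l-1}]$.

(2) Probe $(0,h_J]$ with the labels $0$ and $1$.

(3) For $l=1,\dots,J$, take $g_0$ from Lemma 4 with $s=s_l$ and $h^\circ=h_l$. Put $g_i=g_0\exp[i/\{12\lambda(s_l)\}]$, and form the windows

$$(h_l,h_{l-1}]\cap(g_{i-1},g_i]\qquad(i=1,\dots,\lceil12s_l\rceil),$$

omitting empty intervals. We call these windows *buckets*.

(4) Probe each bucket $(v,w]$ with the label $b(w)$, and also with $b(w)-1$ if $b(w)\ge1$.

(5) Return the recorded candidates with the smallest value of $\phi$.

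Our main result is the following theorem (see Appendix A.7 for the proof):

**Theorem 2.** *Under* (C1) *or* (C2)*, the algorithm returns exactly the optimal candidates. It uses at most $Cm$ operations, where $C$ is an absolute constant. Thus, given $\rho$, $\boldsymbol z$ and $\boldsymbol D$, ridge parameters that globally minimize the EGCV with any $\alpha>2$, or the GIC with any $\alpha>0$, can be computed in $O(m)$ operations.*

The order is optimal, because $m$ parameters must be written.

We next ask whether the ceiling is needed. An *algebraic computation tree* uses real constants, the four arithmetic operations, square roots and sign tests, each costing one step. We also charge one step for each output, and we allow the tree to depend on $n$, $m$ and $\alpha$. Its optimal cost is as follows (see Appendix A.8 for the proof):

**Theorem 3.** *Fix a rational $\alpha>2$, and consider the EGCV under* (C1) *or* (C2)*. The smallest depth of an algebraic computation tree that computes a minimizer $\boldsymbol\delta$ from $(\rho,z_1^2,\dots,z_m^2)$ is $\Theta(m+L\log L)$. If array access and ceilings of numbers of size $O(m)$ are added, then $O(m)$ operations suffice, without $\exp$ or $\log$. All implied constants depend only on $\alpha$.*

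In particular, when $m=n-1$, the complexity for each fixed rational $\alpha>2$ is $\Theta(m\log m)$ without rounding and $\Theta(m)$ with it. We do not claim this lower bound for models that include $\exp$ and $\log$.

## 5. Numerical Illustration

Table 1 evaluates (3.1) for the EGCV at some of the settings simulated by Ohishi *et al.* (2017).

**Table 1.** Maximum number of candidates

| $n$ | $m$ | Earlier bound $m+1$ | $L$ for $\alpha=2\log\log n$ | $L$ for $\alpha=\log n$ |
|---|---|---|---|---|
| 50 | 25 | 26 | 1 | 10 |
| 50 | 49 | 50 | 21 | 33 |
| 200 | 100 | 101 | 16 | 55 |
| 200 | 199 | 200 | 114 | 153 |
| 500 | 250 | 251 | 63 | 156 |
| 500 | 499 | 500 | 311 | 404 |

They observed at most 12 candidates. By Theorem 1, other responses for the same designs attain every value of $L$ in the table. Theorem 2 bounds the number of operations for all such responses. We have not measured running times in floating-point arithmetic.

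## Appendix

### A.1. Proof of Lemma 1

Write $s=\sum_j\delta_j$. Under (C1), $F$ is continuous on $[0,1]^m$. Under (C2), it is continuous away from $\mathbf 0_m$, and $F\ge t_1s^{2-\alpha}/m\to\infty$ as $s\to0$. Hence the minimum is attained.

At a local minimizer $\boldsymbol\delta$, put $h=(\rho+\sum_j\delta_j^2z_j^2)/\{2\lambda(s)\}>0$. Then

$$\frac{\partial F}{\partial\delta_j}=\frac{2(\delta_jz_j^2-h)}{G(s)}.$$

The first-order conditions on $[0,1]$ give $\boldsymbol\delta=\boldsymbol\delta(h)$, and so $\psi(h)=0$.

Each $\psi_a$ is a nonconstant polynomial, so $\psi$ has a constant nonzero sign immediately to the left of $h$. If $h>t_m$, this sign is negative because $\psi_m$ is linear and increasing. If $h\le t_m$, a positive sign would contradict local minimality, by (2.5). Thus $h$ is a candidate. By (2.6), a candidate $h$ is determined by $\boldsymbol\delta(h)$.

For $a<m$, $\psi_a$ is a strictly concave quadratic, so only its smaller or double root has negative values immediately to its left. That root is $\xi_a$, and $\xi_m$ is the root of $\psi_m$. The one exception is $a=0$ under (C2), where $\xi_0$ is undefined and $\psi_0$ has no positive root. ∎

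### A.2. Proof of Lemma 2

For an integer $b$,

$$u_b\ge m\iff\lambda(m)\ge(1-\kappa)(m-b)\iff b\ge m-q.$$

Hence $u_K\ge m$. Since $S$ is nondecreasing with $0<S\le m$, and $u_0=0$ under (C2), we obtain (P1).

For (P2), let $I=\{x>0:b(x)=b\}$. This is an interval, and it contains a left neighborhood of $h$ because $S$ is continuous.

If $x\in I$ and $x\le t_b$, then $b\ge1$ and $u_{a(x)}\le u_{b-1}<S(x)$. By (3.2), $\psi$ is strictly decreasing on $I\cap(0,t_b]$.

If $x\in I$ and $x>t_b$, then $u_{a(x)}\ge u_b\ge S(x)$. Since no $\psi_a$ is constant, $\psi$ is strictly increasing on $I\cap(t_b,\infty)$.

As $\psi(h)=0$ and $\psi$ is negative to the left of $h$, we must have $h>t_b$. For $x\in I$, therefore, $x\ge h$ holds exactly when $x>t_b$ and $\psi(x)\ge0$. Moreover, $x>t_b$ is equivalent to $a(x)\ge b$. For $x\notin I$, the claim follows from the monotonicity of the labels. ∎

### A.3. Proof of Theorem 1

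Condition (3.3) depends on $h$ only through its label, so distinct candidates have distinct labels. The upper bound follows from (P1) of Lemma 2 and from Lemma 1.

For the converse we may assume $K\ge1$, since otherwise $L=1$. Put $a_0=0$ under (C1) and $a_0=1$ under (C2), so that $L=K-a_0+1$. We construct the data from the largest value downward. For $a=K,K-1,\dots,a_0$, we choose $r_a>0$, $c_a\ge0$ and $\xi_a>0$ such that the functions (2.4) satisfy

$$\psi_a(\xi_a)=0,\qquad0<\dot\psi_a(\xi_a)<2(1-\kappa),\qquad\phi_a(\xi_a)=M,\tag{A.1}$$

with a common $M>0$.

*The first step.* We have $\lambda(K)-\gamma q=\lambda(m)-(1-\kappa)q\in[0,1-\kappa)$. If $q\ge1$, choose $c_K\in(0,q)$ so close to $q$ that

$$0<\lambda(K)-\gamma c_K<1-\kappa,$$

and put $t_{K+1}=\dots=t_m=q/c_K>1$. If $q=0$, the same inequalities hold with $c_K=0$. Then (A.1) holds with $\xi_K=1$, $r_K=2\lambda(K)-\gamma c_K$ and $M=\phi_K(1)$.

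*The induction step.* Suppose that (A.1) holds for some $a>a_0$. Then $\lambda(a-1)>0$ and $G(a-1)>0$. By the concavity of $\psi_a$ and (2.5),

$$\psi_a(t)<0,\qquad\dot\psi_a(t)>0,\qquad\phi_a(t)\ge M\qquad(0<t<\xi_a).\tag{A.2}$$

For $t\in(0,\xi_a]$, let $\phi^t$ and $\psi^t$ be the functions (2.4) with $(a,r_a,c_a)$ replaced by $(a-1,\,r_a-t,\,c_a+1/t)$. Identity (2.5) holds for them whatever the sign of $r_a-t$. Substitution gives

$$\phi^t(t)=\phi_a(t),\qquad\psi^t(t)=\psi_a(t),\qquad\dot\psi^t(t)=\dot\psi_a(t)-2(1-\kappa).\tag{A.3}$$

The function $H(t)=\min_{0\le h\le t}\phi^t(h)$ is continuous on $(0,\xi_a]$. We examine it at both ends.

- For small $t$, we have $\psi^t\le2\lambda(a-1)t+t-r_a<0$ on $[0,t]$. Hence $H(t)=\phi_a(t)\ge M$.
- For $t=\xi_a$, (A.1) and (A.3) give $\psi^t(t)=0$ and $\dot\psi^t(t)<0$. Hence $\phi^t$ is strictly increasing just to the left of $t$, and $H(\xi_a)<M$.

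It follows that $t_a=\inf\{t:H(t)<M\}$ lies in $(0,\xi_a)$ and satisfies $H(t_a)=M$. Put $r_{a-1}=r_a-t_a$ and $c_{a-1}=c_a+1/t_a$. Since $\phi_{a-1}(0)\ge M$, we have $r_{a-1}>0$.

Take a sequence $t\downarrow t_a$ along which $H(t)<M$. A minimizer of $\phi^t$ on $[0,t]$ is not $t$, by (A.2) and (A.3). For $t$ close to $t_a$ it is not $0$ either, because $\psi^t(0)=t-r_a<0$. It is therefore a zero of $\psi^t$.

Let $\xi_{a-1}\in[0,t_a]$ be a limit point of these minimizers. Then $\psi_{a-1}(\xi_{a-1})=0$ and $\phi_{a-1}(\xi_{a-1})=M$. Since $\psi_{a-1}$ is negative at $0$ and at $t_a$, the point $\xi_{a-1}$ is an interior minimizer of $\phi_{a-1}$ on $[0,t_a]$. We must have $\dot\psi_{a-1}(\xi_{a-1})>0$. Otherwise strict concavity would make $\psi_{a-1}$ negative to the right of $\xi_{a-1}$, and $\phi_{a-1}$ would fall below $M$.

Let $\tilde\xi$ be the larger root of $\psi_{a-1}$. Since $\psi_{a-1}(t_a)<0$, we have $\tilde\xi<t_a$. The symmetry of a quadratic, (A.3) and (A.2) now give

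$$\dot\psi_{a-1}(\xi_{a-1})=-\dot\psi_{a-1}(\tilde\xi)<-\dot\psi_{a-1}(t_a)=2(1-\kappa)-\dot\psi_a(t_a)<2(1-\kappa).$$

This proves (A.1) for $a-1$, with $\xi_{a-1}<t_a<\xi_a$.

*The last step.* Under (C1), put $\rho=r_0$. Under (C2), put $\rho=0$ and $t_1=r_1$; here $\psi_1(\xi_1)=0$ gives $t_1\le2\kappa\xi_1<\xi_1$. In both cases $r_a$ and $c_a$ agree with (2.3), and

$$t_a<\xi_a<t_{a+1}\qquad(a=a_0,\dots,K).\tag{A.4}$$

Thus the $\xi_a$ are $L$ distinct candidates, and by the upper bound there are no others. They share the value $M$, so Lemma 1 shows that they give $L$ distinct global minimizers.

These data arise from $z_j=\sqrt{t_j}$ and $\boldsymbol y=\boldsymbol X\boldsymbol Q_1\boldsymbol D^{-1/2}\boldsymbol z+\boldsymbol e$, where $\boldsymbol e$ is orthogonal to $\mathbf 1_n$ and to the columns of $\boldsymbol X$, with $\|\boldsymbol e\|^2=\rho$. ∎

### A.4. Proof of Proposition 1

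We may take $\sigma=1$. The $z_j$ are independent $N(\zeta_j,1)$ variables with $\sum_j\zeta_j^2\le2Bm$. The density of $|z_j|$ is below $1$, so for $\eta>0$,

$$P\big(\sqrt{t_j}\le\eta j/m\big)\le\binom mj\Big(\frac{\eta j}m\Big)^j\le(e\eta)^j.$$

At least half of the $\zeta_j^2$ are at most $4B$. For these indices, the density of $|z_j|$ on $[0,1]$ has a positive lower bound depending only on $B$, which gives $m^2t_1=O_p(1)$. Also $E\sum_jt_j\le(1+2B)m$. Hence, for small $\eta$ and large $A$, the event

$$t_j\ge(\eta j/m)^2\ \text{ for all }j,\qquad t_1\le A/m^2,\qquad\sum_jt_j\le Am$$

has probability as close to $1$ as we wish for all large $n$.

On this event, renumber so that $z_j^2=t_j$. Let $\boldsymbol\delta$ be a minimizer, and put $s=\sum_j\delta_j=n-\mathrm{df}>0$. We have $\sum_{j>s/2}\delta_j\ge s/2$ and $\sum_{j>s/2}j^{-2}\le4/s$. The Cauchy–Schwarz inequality then gives $\sum_j\delta_j^2t_j\ge\eta^2s^3/(16m^2)$. Comparing $\boldsymbol\delta$ with $(1,0,\dots,0)'$ and with $\mathbf 1_m$, we obtain

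$$\frac{\eta^2s^{3-\alpha}}{16m^2}\le F(\boldsymbol\delta)\le\frac A{m^2}\min\{1,m^{3-\alpha}\}.$$

This bounds $s$ when $\alpha<3$, and bounds $m/s$ when $\alpha>3$. ∎

### A.5. Proof of Lemma 3

A median of $N$ numbers can be found in $O(N)$ operations in the worst case (Blum *et al.*, 1973). Each step removes at least half of the list, even with ties, so the total cost is $O(N+1)$.

Each step preserves the defining properties of a window. When the list is empty, the lower part consists of the $a$ smallest values, with $t_a\le v$ and $w\le t_{a+1}$. The stored sums then give $r_a$ and $c_a$. If the test is $x\ge h$, each step also preserves $v<h\le w$. ∎

### A.6. Proof of Lemma 4

Put $\hat s=S(\hat h)$ and $M=\phi(\hat h)=\min F$. Both $S$ and $R$ are strictly increasing on $(0,t_m]$ and constant afterward. Hence $h^\circ$ is unique, $h^\circ<t_m$, and $R(\hat h)>R(h^\circ)$. The first equality in (2.6) gives $\hat h>g_0$. The second equality and $M\le\phi(h^\circ)$ give

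$$\hat h\le\frac{R(h^\circ)\dot G(2s)}{2G(s)}=g_0\frac{G(2s)}{G(s)}=g_0\exp\int_s^{2s}\frac{dx}{\lambda(x)}\le g_0\exp\frac s{\lambda(s)}.$$

This proves (P1).

For (P2), put $\Delta=S(w)-\hat s$. We may assume $\Delta>0$. On each piece, $\dot R(h)=2h\dot S(h)$. Using this, then $\phi(w)\ge M$, and then the convexity of $\dot G$, we obtain

$$2w\Delta\ge R(w)-R(\hat h)\ge M\{G(\hat s+\Delta)-G(\hat s)\}\ge M\Delta\,\dot G(\hat s+\Delta/2).$$

By (2.6), it follows that

$$\frac{\dot G(\hat s+\Delta/2)}{\dot G(\hat s)}\le\frac w{\hat h}\le\exp\frac1{12\lambda(s)}.\tag{A.5}$$

On the other hand, the derivative of $\log\dot G$ is $(1-\kappa)/\lambda\ge1/(2\lambda)$. Since $\hat s+1/2\le3s$ and $\lambda(3s)\le3\lambda(s)$,

$$\log\frac{\dot G(\hat s+1/2)}{\dot G(\hat s)}\ge\frac1{12\lambda(s)}.$$

Together with (A.5), this gives $\Delta\le1$. With $b=b(\hat h)$, we conclude that $S(w)\le u_b+1\le u_{b+1}$, and so $b\le b(w)\le b+1$. ∎

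### A.7. Proof of Theorem 2

*Correctness.* By Lemma 3, step (1) finds the unique $h_l$ with $S(h_l)=s_l$. Let $\hat h$ be an optimal candidate.

If $\hat h\le h_J$, then $S(\hat h)\le s_J\le1\le u_1$. Its label is $0$ or $1$, so step (2) records it.

Otherwise $\hat h\in(h_l,h_{l-1}]$ for some $l\in\{1,\dots,J\}$. Then $1/2<s_l<m$ and $s_l<S(\hat h)\le2s_l$. By (P1) of Lemma 4, $\hat h$ lies in a bucket $(v,w]$. Since $w/\hat h\le g_i/g_{i-1}$ for that bucket, (P2) of Lemma 4 shows that step (4) probes it with the label of $\hat h$.

Thus every optimal candidate is recorded. Every recorded number is a candidate with its correct value of $\phi$, and an optimal candidate exists. Hence step (5) returns exactly the optimal candidates.

*Cost.* Each value $z_j^2\le h$ contributes $1$ to $S(h)$. The list of $(0,h_{l-1}]$ therefore has at most $s_{l-1}$ entries, and steps (1) and (2) cost $O(\sum_{l=0}^Js_l)=O(m)$.

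In step (3), put $N=\lceil12s_l\rceil\le6m$. An entry $x\in(g_0,g_N]$ of the list of $(h_l,h_{l-1}]$ belongs to the bucket with index

$$\lceil12\lambda(s_l)\log(x/g_0)\rceil\le N.$$

Entries outside $(g_0,g_N]$ are detected by comparison and moved to the lower or upper part. Cumulative sums over the buckets then give the stored quantities of every bucket. The cost for this $l$ is $O(s_{l-1}+N)=O(s_l)$.

There are at most $12m+J$ buckets in all, and their lists are disjoint. By Lemma 3, steps (4) and (5) cost $O(m)$. Computing $\boldsymbol\theta$ from one optimal candidate costs another $O(m)$. None of the constants depends on $n$, $\alpha$ or the data. ∎

### A.8. Proof of Theorem 3

Since $\alpha$ is a fixed rational number, values of $F$ can be compared algebraically after raising them to the power given by the denominator of $\alpha$.

*The upper bound without rounding.* Select and sort the $K$ smallest values, and examine $\xi_a$ for $a<K$. This costs $O(m+L\log L)$ and finds all candidates not exceeding $t_K$. On $(t_K,\infty)$ we have $u_{a(h)}\ge u_K\ge S(h)$, so $\psi$ is strictly increasing there by (3.2). One median search with the test $\psi(x)\ge0$ finds the remaining candidate, if there is one.

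*The upper bound with rounding.* In step (3) of the algorithm, use the grid

$$g_i=g_0\Big\{1+\frac i{12\lambda(s_l)}\Big\}\qquad(i=0,\dots,\lceil12e^\alpha s_l\rceil).$$

Consecutive ratios are at most $\exp[1/\{12\lambda(s_l)\}]$. Moreover, $s_l/\lambda(s_l)\le\alpha$ and $e^x\le1+e^\alpha x$ on $[0,\alpha]$, so the grid covers the range in (P1) of Lemma 4. Bucket indices now need only arithmetic and a ceiling, and the proof of Theorem 2 applies.

*The lower bound.* We use the following theorem of Ben-Or (1983). There are absolute constants $A_1,A_2>0$ such that any algebraic computation tree deciding membership in a set $W\subseteq\mathbb R^p$ with at least $N$ connected components has depth at least $A_1\log N-A_2p$.

Let $T$ be the depth of a tree that computes a minimizer. The outputs alone give $T\ge m$, so we may assume $K\ge6$. Take the data of Appendix A.3, with $z_j^2=t_j$, candidates $\xi_a$ and minimum $M$. Put $p=\lfloor K/6\rfloor$ and $\tau_i=t_{6i}$ for $i=1,\dots,p$. By (A.4), $\tau_1<\dots<\tau_p$.

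Let $F_{\boldsymbol x}$ be the function (2.1) with each $z_{6i}^2$ replaced by $x_i$, and define

$$W=\Big\{\boldsymbol x\in(0,\infty)^p:\ \min_{\boldsymbol\delta}F_{\boldsymbol x}(\boldsymbol\delta)\ge M,\ \ \prod_ix_i=\prod_i\tau_i\Big\}.$$

Membership in $W$ can be decided in depth $T+O(m)$. The set $W$ contains $\boldsymbol\tau$ and is invariant under permutations of the coordinates. We show below that $\boldsymbol\tau$ is an isolated point of $W$. Then $W$ has at least $p!$ components, so $T+O(m)\ge A_1\log p!$. Together with $T\ge m$, this gives $T=\Omega(m+L\log L)$.

*Step 1: spacing of the candidates.* By (A.1) and (3.2), $u_{a-1}<S(\xi_a)<u_a$ for $1\le a\le K$. Also $\nu+u_a=(\alpha-1)(\nu+a)/(\alpha-2)$. Hence (2.6) gives a number $C_0>0$, independent of $a$, such that

$$C_0(\nu+a-1)^{\alpha-1}<\xi_a<C_0(\nu+a)^{\alpha-1}.$$

Let $1\le i<p$ and $j=\nu+6i\ge6$. By (A.4),

$$C_0^2\{(j-2)(j+4)\}^{\alpha-1}<\tau_i\tau_{i+1}<C_0^2\{j(j+6)\}^{\alpha-1}.$$

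Since $(j-2)(j+4)\ge j^2$ and $j(j+6)\le(j+4)^2$, we obtain

$$\tau_i^2<\xi_{6i}^2<\tau_i\tau_{i+1}<\xi_{6i+5}^2<\tau_{i+1}^2.\tag{A.6}$$

*Step 2: linear inequalities on $W$.* For $\omega>0$, let $\boldsymbol f(\omega)\in\mathbb R^p$ have $l$th element $\min\{1,\omega/\tau_l^2\}$. Let $\mathcal A=\{6i-1,\,6i:i=1,\dots,p\}$. For $\boldsymbol x\in W$, evaluate $F_{\boldsymbol x}$ at the minimizer $\boldsymbol\delta(\xi_a)$ of $F_{\boldsymbol\tau}$. The value is at least $M$, and the numerator of (2.1) is affine in $\boldsymbol x$. Therefore

$$\boldsymbol f(\xi_a^2)'(\boldsymbol x-\boldsymbol\tau)\ge0\qquad(a\in\mathcal A).\tag{A.7}$$

The vectors $\boldsymbol f(\xi_{6i-1}^2)$, $i=1,\dots,p$, span $\mathbb R^p$. To see this, multiply the $l$th element by $\tau_l^2$ and take successive differences in $l$. This produces a triangular matrix with diagonal elements $\xi_{6i-1}^2-\tau_{i-1}^2>0$, where $\tau_0=0$.

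*Step 3: a positive combination.* Let $\boldsymbol v=(1/\tau_1,\dots,1/\tau_p)'$. We claim that

$$\boldsymbol v=\frac{\tau_1}{2\xi_5^2}\boldsymbol f(\xi_5^2)+\frac12\sum_{i=1}^{p-1}\Big(\frac1{\tau_i}-\frac1{\tau_{i+1}}\Big)\boldsymbol f(\tau_i\tau_{i+1})+\frac1{2\tau_p}\boldsymbol f(\xi_{6p}^2).$$

Indeed, the $l$th element of the right side, multiplied by $2\tau_l^2$, telescopes to

$$\tau_1+(\tau_l-\tau_1)+\tau_l^2\Big(\frac1{\tau_l}-\frac1{\tau_p}\Big)+\frac{\tau_l^2}{\tau_p}=2\tau_l.$$

The function $\boldsymbol f$ is affine on $[\tau_i^2,\tau_{i+1}^2]$. By (A.6), $\boldsymbol f(\tau_i\tau_{i+1})$ is a combination of $\boldsymbol f(\xi_{6i}^2)$ and $\boldsymbol f(\xi_{6i+5}^2)$ with positive weights. Hence $\boldsymbol v=\sum_{a\in\mathcal A}\pi_a\boldsymbol f(\xi_a^2)$ with every $\pi_a>0$.

*Step 4: isolation.* By (A.7) and the spanning property, there is an $\epsilon>0$ such that every $\boldsymbol x\in W$ satisfies

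$$\boldsymbol v'(\boldsymbol x-\boldsymbol\tau)=\sum_{a\in\mathcal A}\pi_a\,\big|\boldsymbol f(\xi_a^2)'(\boldsymbol x-\boldsymbol\tau)\big|\ge\epsilon\|\boldsymbol x-\boldsymbol\tau\|.$$

For $\boldsymbol x\in W$ near $\boldsymbol\tau$, the product constraint gives

$$0=\sum_i\log(x_i/\tau_i)=\boldsymbol v'(\boldsymbol x-\boldsymbol\tau)+O(\|\boldsymbol x-\boldsymbol\tau\|^2).$$

These two relations force $\boldsymbol x=\boldsymbol\tau$ in a sufficiently small neighborhood. Thus $\boldsymbol\tau$ is isolated, and the lower bound follows. ∎
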